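# Minimax-Optimal Offline Reinforcement Learning under Action Impact Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning is possible without coverage assumptions when actions have little effect on the unknown part of the dynamics. Liu, Wright and White (2023) call this property Action Impact Regularity (AIR) and analyze an algorithm for it, FQI-AIR. In this work, we determine the minimax suboptimality under their assumptions, up to a universal constant and in all parameters at once. The optimal rate is attained by a forward dynamic program whose running time is polynomial in the horizon $H$ and the size of the function class. It improves the sample complexity bound of FQI-AIR by a factor of $H^3|\mathcal S^{\rm end}||\mathcal A|$ and does not need Bellman completeness. We also give an algorithm that uses the function class only through supervised fits, with sample complexity polylogarithmic in $|\mathcal S^{\rm end}||\mathcal A|$. Finally, we show that no reweighting of FQI-AIR achieves this.

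## 1. Introduction

In offline reinforcement learning (RL), an agent must choose a policy using only trajectories that someone else collected. Guarantees for this problem usually need two conditions. The data must cover the state-action pairs that policies can reach, and the value function class must be nearly closed under the Bellman operator (Chen & Jiang, 2019). The second condition, called completeness, cannot in general be weakened to representing the optimal value function (Foster et al., 2022).

Some applications offer a way around coverage. A small trader does not move prices, and knows how orders change their own holdings. One recorded price path therefore shows what any trading strategy would have earned. Liu, Wright and White (2023) formalize this with the AIR property: the state has an endogenous part whose dynamics are approximately known, and an exogenous part that actions barely affect. Their algorithm, FQI-AIR, pairs each logged exogenous transition with every endogenous state and action, and runs Fitted Q-Iteration (FQI).

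Their sample complexity, however, is proportional to the number $U$ of endogenous state-action pairs, which is exponential in the number of assets in a portfolio. It also grows with $H^4$ and relies on completeness. They suggest that adapting the regression weights might reduce the dependence on $U$. An older approach replays every candidate policy on the data and keeps the best. This avoids the factor $U$, but the number of candidates is exponential in the horizon.

In this paper, we first design an algorithm, Beam-AIR, that has neither drawback. It moves forward in time and keeps one partial policy for each candidate value function. Beam-AIR (1) has sample complexity independent of the numbers of states and actions, (2) needs only one nearly Bellman-consistent sequence of functions in place of completeness, and (3) runs in time linear in $H$ and quadratic in the size of the class. We prove a lower bound that matches every term of its guarantee under the original assumptions, with no logarithmic gap.

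We then consider classes that are too large to enumerate. We show that FQI-AIR needs $\Omega(U)$ trajectories however its weights are chosen, so the suggested remedy fails. Changing the loss does work. A short sequence of recentered Bregman regressions at each step reduces the dependence on $U$ to a polylogarithmic one.

## 2. Problem Formulation

We consider a finite horizon MDP $M=(\mathcal S,\mathcal A,P,r,H,\nu)$ with finite state and action sets, initial distribution $\nu$, and rewards in $[0,r_{\max}]$. Let $v_{\max}=Hr_{\max}$. A state $s=(x,z)$ has an exogenous part $x\in\mathcal S^{\rm exo}$ and an endogenous part $z\in\mathcal S^{\rm end}$, and
$$P(s,a,(x',z'))=P^{\rm exo}(x,a,x')\,P^{\rm end}(s,a,z').$$
The exogenous part includes the step $h\in\{0,\dots,H-1\}$. We write $v_h^\pi$, $v_h^*$ and $q_h^*$ for the usual value functions, $J(\pi)=\mathbb E_\nu v_0^\pi$ for the expected return, and $J^*=\max_\pi J(\pi)$. All value functions are zero at step $H$.

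The agent has a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,v_{\max}]$. For $f\in\mathcal F$, let $v_f(s)=\max_af(s,a)$ and let $\pi_f$ be the greedy policy. Ties are always broken by a fixed rule. The Bellman operator is $\mathcal Tf=r+Pv_f$, where $Pg(s,a)=\sum_{s'}P(s,a,s')g(s')$. In particular, $\mathcal Tf=r$ at step $H-1$. A sequence $q=(q_0,\dots,q_{H-1})\in\mathcal F^H$ defines the policy $\pi_q$ that follows $\pi_{q_h}$ at step $h$. We set $q_H=0$.

Let $\mathcal U=\mathcal S^{\rm end}\times\mathcal A$ and $U=|\mathcal U|$. We write $f(x)$ for the vector $(f(x,u))_{u\in\mathcal U}$.

The dataset $D$ consists of $N$ independent trajectories of an arbitrary, unknown policy $\pi_b$. In trajectory $i$, the state, exogenous state and action at step $h$ are $S_h^i$, $X_h^i$ and $A_h^i$. The law of $X_h^i$ is $\tilde\nu_h$.

## 3. Action Impact Regularity

We first recall the assumptions and the guarantee of Liu et al. (2023). We then introduce the weaker approximation conditions used in our analysis and discuss related work.

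### 3.1 Assumptions and the Existing Guarantee

**Assumption 1 (AIR with an approximate endogenous model).** For all $x,a,a'$, we have $D_{TV}(P^{\rm exo}(x,a),P^{\rm exo}(x,a'))\le\varepsilon_{air}$. The agent knows $r$ and a model $\hat P^{\rm end}$ with $D_{TV}(P^{\rm end}(s,a),\hat P^{\rm end}(s,a))\le\varepsilon_p$ for all $s,a$.

**Assumption 2 (Inherent Bellman error).** For every step $h$ and every $f'\in\mathcal F$, some $f\in\mathcal F$ satisfies $\frac1U\mathbb E_{x\sim\tilde\nu_h}\|\mathcal Tf'(x)-f(x)\|_2^2\le\varepsilon_{apx}$.

Throughout, $\varepsilon=\varepsilon_{air}+\varepsilon_p$. Theorem 1 of Liu et al. (2023) states that, with probability at least $1-\zeta$, the output $\pi$ of FQI-AIR satisfies
$$J^*-J(\pi)\le 2v_{\max}H\varepsilon+(H+1)H\sqrt U\sqrt{\frac{72v_{\max}^2\ln(H|\mathcal F|U/\zeta)}{N}+2\varepsilon_{apx}}.\tag{1}$$

### 3.2 What Do We Need from the Function Class?

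For $q\in\mathcal F^H$, define the total Bellman residual
$$\mathcal E(q)=\sum_{h=0}^{H-1}\mathbb E_{x\sim\tilde\nu_h}\|\mathcal Tq_{h+1}(x)-q_h(x)\|_\infty .$$
Our bounds use the quantities
$$\varepsilon_{seq}=\min_{q\in\mathcal F^H}\mathcal E(q),\qquad \varepsilon_\infty=\max_h\max_{f'\in\mathcal F}\min_{f\in\mathcal F}\Big(\mathbb E_{x\sim\tilde\nu_h}\|\mathcal Tf'(x)-f(x)\|_\infty^2\Big)^{1/2}.$$
Under Assumption 2,
$$\varepsilon_{seq}\le H\varepsilon_\infty\le H\sqrt{U\varepsilon_{apx}}.\tag{2}$$
For the first inequality, choose $q_{H-1},\dots,q_0$ in turn as best approximations and apply Jensen's inequality. The second follows from $\|\cdot\|_\infty\le\|\cdot\|_2$.

A small $\varepsilon_{seq}$ is a much weaker requirement than completeness. We have $\varepsilon_{seq}=0$ whenever each $q_h^*$ agrees at step $h$ with some member of $\mathcal F$. Adding functions to $\mathcal F$ never increases $\varepsilon_{seq}$, although it can increase $\varepsilon_{apx}$.

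The proof of (1) works with the Bellman operator of an auxiliary $0$-AIR MDP. That operator is within $v_{\max}\varepsilon$ of $\mathcal T$ pointwise. Reading Assumption 2 with it adds at most $v_{\max}\varepsilon$ to $\varepsilon_\infty$, which changes only the constants in our upper bounds.

### 3.3 Connections to the Literature on Exogenous MDPs

Several recent works remove the polynomial dependence on $U$ when the exogenous process is simple. Wan et al. (2024) and Pla et al. (2026) study exogenous inputs that are independent over time. For a tabular Markov process and rewards in $[0,1]$, Maran et al. (2026) obtain regret $\tilde O(H^2\sqrt{|\mathcal S^{\rm exo}|N}+H^3|\mathcal S^{\rm exo}|^2)$ and a lower bound of $\Omega(\sqrt{|\mathcal S^{\rm exo}|N})$. Liang et al. (2026) study linear function approximation. We allow a general function class, nonzero action impact, and an arbitrarily large exogenous state, such as an entire price history.

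The closest statistical result is for empirical return maximization on reusable trajectories (Kearns et al., 1999; Ng & Jordan, 2000), analyzed for exogenous MDPs by Sinclair et al. (2023). When $\varepsilon=0$, it comes within $O(v_{\max}\sqrt{\ln|\Pi|/N})$ of the best policy in a class $\Pi$. Taking $\Pi=\{\pi_q:q\in\mathcal F^H\}$ gives the sampling rate of our Theorem 1, and we use this uniform convergence argument in our proof. That method, however, requires a global search over $|\mathcal F|^H$ policies. To our knowledge, it was not known that dynamic programming can attain this rate, or that the rate is optimal under Assumptions 1 and 2.

For general discounted MDPs, Xie and Jiang (2020) and Xi and Xie (2026) sharpen the horizon dependence of offline RL. Their bounds contain a concentration coefficient, which is the role played by $U$ in (1).

## 4. Offline Policy Optimization for AIR MDPs

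In this section, we describe two algorithms and then state their guarantees.

### 4.1 Algorithms for AIR MDPs

Both algorithms replay the logged exogenous states. Write the endogenous model as a function $\psi$ such that $\psi(s,a,\omega)\sim\hat P^{\rm end}(s,a)$ when $\omega$ is uniform on $[0,1]$. Draw independent uniform seeds $\omega_h^i$ once. The simulated successor of $u=(z,a)$ in trajectory $i$ is
$$\Gamma_h^i(u)=\big(X_{h+1}^i,\ \psi((X_h^i,z),a,\omega_h^i)\big).$$
The *replay* of a deterministic policy $\pi$ on trajectory $i$ starts at $S_0^i$, takes the actions of $\pi$, and moves according to $\Gamma_h^i$. Let $\hat J(\pi)$ be the average return of its $N$ replays.

A *prefix* $\sigma=(f_0,\dots,f_{h-1})\in\mathcal F^h$ is the partial policy that follows $\pi_{f_t}$ at each step $t<h$. Write $S_t^{i,\sigma}$ and $A_t^{i,\sigma}$ for its replayed states and actions. Its score against a candidate value function $f$ is
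$$G_h(\sigma,f)=\frac1N\sum_{i=1}^N\Big[\sum_{t<h}r(S_t^{i,\sigma},A_t^{i,\sigma})+v_f(S_h^{i,\sigma})\Big].$$
If we knew which $f$ was correct at step $h$, we could keep only the prefix with the highest score against it. Beam-AIR does this for every $f$. Keeping one surviving path per hypothesis is borrowed from Viterbi decoding and per-survivor processing (Raheli et al., 1995).

> **Algorithm 1: Beam-AIR**
>
> 1. Let $\mathcal B_0$ contain only the empty prefix.
> 2. For $h=0,\dots,H-1$:
>    - For each $f\in\mathcal F$, let $\sigma_h(f)=\arg\max_{\sigma\in\mathcal B_h}G_h(\sigma,f)$.
>    - Let $\mathcal B_{h+1}=\{(\sigma_h(f),f):f\in\mathcal F\}$.
> 3. Output the policy $\pi_\sigma$, $\sigma\in\mathcal B_H$, with the largest $\hat J$.

Each beam $\mathcal B_h$ has at most $|\mathcal F|$ members. For each member we store its $N$ current states and its accumulated reward. The algorithm therefore uses $O(HN|\mathcal F|^2|\mathcal A|)$ function evaluations and at most $HN|\mathcal F|$ calls to the model. It never sweeps over endogenous states and has no hyperparameters.

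Our second algorithm does not enumerate $\mathcal F$. Like FQI-AIR, it works backward and forms the targets
$$y_i(u)=r(X_h^i,u)+v_{q_{h+1}}(\Gamma_h^i(u)),\qquad u\in\mathcal U.\tag{3}$$
FQI-AIR minimizes $\sum_i\|f(X_h^i)-y_i\|_2^2$. This controls the average error over $\mathcal U$, whereas a greedy policy can seek out the largest error. To control the largest error, let
$$p=\max\{2,\ln U\},\qquad \phi(w)=\tfrac12\|w\|_p^2,\qquad D_\phi(w,w')=\phi(w)-\phi(w')-\langle\nabla\phi(w'),w-w'\rangle .$$
This choice of $p$ is standard in online learning (Gentile, 2003), and Bregman losses are known to estimate conditional means (Banerjee et al., 2005). We fit such a loss repeatedly, each time recentered at the current estimate.

> **Algorithm 2: Bregman FQI-AIR**
>
> Let $K=\lceil4p\ln(2N)\rceil$. For $h=H-1,\dots,0$:
>
> 1. Form the targets (3), write $x_i=X_h^i$, and set $c_i=0\in\mathbb R^{\mathcal U}$ for all $i$.
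> 2. For $k=1,\dots,K$:
>    - Let $f_k=\arg\min_{f\in\mathcal F}\sum_iD_\phi(y_i-c_i,\ f(x_i)-c_i)$.
>    - Update $c_i\leftarrow c_i+(f_k(x_i)-c_i)/p$ for all $i$.
> 3. Let $q_h=\arg\min_{f\in\mathcal F}\sum_i\|f(x_i)-c_i\|_p^2$.
>
> Output $\pi_q$.

The algorithm makes $H(K+1)$ supervised fits. As in the analysis of FQI-AIR, we assume each fit is solved exactly. For $p>2$, the loss in step 2 need not be convex in the prediction.

### 4.2 Theoretical Analysis of Beam-AIR

**Theorem 1.** *Under Assumption 1, with probability at least $1-\zeta$, the output $\hat\pi$ of Beam-AIR satisfies*
$$J^*-J(\hat\pi)\le 2v_{\max}H(\varepsilon_{air}+\varepsilon_p)+2v_{\max}\sqrt{\frac{H\ln(3|\mathcal F|/\zeta)}{N}}+3\varepsilon_{seq}.$$
*If Assumption 2 also holds, the last term is at most $3H\sqrt{U\varepsilon_{apx}}$.*

We can compare the three terms with those in (1). The first is unchanged. The sampling term is smaller by a factor of order $H^{3/2}\sqrt U$. The approximation term is smaller by a factor of order $H$, and it vanishes as soon as the optimal action-values are representable. When the first and last terms are negligible, $O(Hv_{\max}^2\ln(3|\mathcal F|/\zeta)/\delta^2)$ trajectories give a $\delta$-optimal policy.

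The proof is in the appendix. The beam may discard the optimal policy, and its output need not maximize $\hat J$ over $\mathcal F^H$. We therefore track the best score in the beam against the correct value function. The prefix that attains this score at step $h$ is selected without looking at later transitions. Extending it by one step changes the score by mean-zero noise, up to model and approximation errors. The noise terms form a martingale, so their sum is of order $\sqrt H$ even though the prefixes depend on the data.

### 4.3 Theoretical Analysis of Bregman FQI-AIR

**Theorem 2.** *There is a universal constant $C$ such that, under Assumption 1, with probability at least $1-\zeta$, the output $\hat\pi$ of Bregman FQI-AIR satisfies*
$$J^*-J(\hat\pi)\le CpH\left(v_{\max}\varepsilon+\varepsilon_\infty+v_{\max}\sqrt{\frac{(K+1)\ln(2|\mathcal F|)+\ln(H/\zeta)}{N}}\right).$$

The factor $H^2\sqrt U$ in the sampling term of (1) becomes $O(Hp^{3/2}\sqrt{\ln(2N)})$. Avoiding enumeration has a cost relative to Theorem 1. The bound needs completeness through $\varepsilon_\infty$, has an extra $\sqrt H$ in the sampling term, and has logarithmic factors in every term.

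## 5. Lower Bounds for AIR MDPs

We first show that no algorithm improves on Theorem 1 under Assumptions 1 and 2.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Fix $H\ge2$, $|\mathcal S^{\rm end}|\ge3$, $|\mathcal A|\ge3$, $m\ge2$, $N\ge1$ and $\varepsilon_{air},\varepsilon_p,\varepsilon_{apx}\ge0$. For every algorithm, there is an instance with $|\mathcal F|\le m$ that satisfies Assumptions 1 and 2 and on which*
$$\mathbb E[J^*-J(\hat\pi)]\ge c\min\Big\{v_{\max},\ v_{\max}H(\varepsilon_{air}+\varepsilon_p)+v_{\max}\sqrt{\frac{H\ln m}{N}}+H\sqrt{U\varepsilon_{apx}}\Big\}.$$

Beam-AIR does not depend on $\zeta$, so integrating Theorem 1 over $\zeta$ gives a matching upper bound in expectation. The displayed minimum is thus the minimax suboptimality up to a universal constant, when the size of $\mathcal S^{\rm exo}$ is unrestricted.

Next we show that the dependence on $U$ in the sampling term of (1) belongs to the algorithm, and that weights cannot remove it. A *weighted FQI-AIR* chooses $q_h$ to minimize
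$$\sum_{i,u}w_h(X_h^i,u)\big(f(X_h^i,u)-y_i(u)\big)^2$$
over $f\in\mathcal F$. The positive weight function $w_h$ may depend arbitrarily on the dataset, and even on the true MDP.

**Theorem 4.** *Let $|\mathcal S^{\rm end}|,|\mathcal A|\ge2$, $H\ge2\lceil\log_{|\mathcal A|}|\mathcal S^{\rm end}|\rceil+2$ and $N\ge1$. There is an instance with $\varepsilon_{air}=\varepsilon_p=\varepsilon_{apx}=0$ and $|\mathcal F|=U$ on which every weighted FQI-AIR satisfies, with probability at least $3/32$,*
$$J^*-J(\hat\pi)\ge\frac{v_{\max}}{48}\min\Big\{1,\sqrt{U/N}\Big\}.$$

For example, take $|\mathcal S^{\rm end}|=|\mathcal A|$ and $H=4$, and ask for suboptimality $v_{\max}/100$ with probability $0.95$. Weighted FQI-AIR needs $\Omega(U)$ trajectories in the worst case. Beam-AIR needs $O(\ln U)$, and Bregman FQI-AIR needs $\mathrm{polylog}(U)$. The reason is that all $U$ targets share the same exogenous noise. Least squares gains more by fitting this noise on every pair than it loses by being badly wrong on one.

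## 6. Conclusion

We characterized the minimax suboptimality of offline RL under AIR. The number of endogenous state-action pairs has no effect on the optimal sampling error, and a forward dynamic program attains the optimal rate without completeness. Least-squares fitting pays for this number under any weighting, while a Bregman loss reduces the cost to polylogarithmic factors. It remains open whether the optimal dependence on the horizon can be attained with supervised fits alone.

## Appendix A. Theoretical Analysis

We begin with four lemmas and then prove the theorems in order. Let $\mathcal G_h$ be the $\sigma$-field generated by all logged states and actions up to step $h$ and all seeds $\omega_t^i$ with $t<h$.

**Lemma 1.** *Let $h\le H-2$. Given $\mathcal G_h$, the maps $\Gamma_h^1,\dots,\Gamma_h^N$ are independent. For any $\mathcal G_h$-measurable $u\in\mathcal U$ and any fixed $g:\mathcal S\to[0,b]$,*
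$$\big|\mathbb E[g(\Gamma_h^i(u))\mid\mathcal G_h]-Pg(X_h^i,u)\big|\le b\varepsilon .$$

*Proof.* Given $\mathcal G_h$, the pairs $(X_{h+1}^i,\omega_h^i)$ are independent. Write $u=(z,a)$ and $s=(X_h^i,z)$. The conditional law of $\Gamma_h^i(u)$ is $P^{\rm exo}(X_h^i,A_h^i)\otimes\hat P^{\rm end}(s,a)$. Its two factors are within total variation $\varepsilon_{air}$ and $\varepsilon_p$ of the factors of $P(s,a)$. Total variation is subadditive over products. ∎

The next lemma adapts the simulation lemma (Kearns & Singh, 2002; Liu et al., 2023) and the telescoping of Bellman residuals (Jiang et al., 2017; Xie & Jiang, 2020) to replays.

**Lemma 2.** *For every fixed deterministic policy $\pi$ and every $q\in\mathcal F^H$:*

*(a)* $\ |\mathbb E\hat J(\pi)-J(\pi)|\le\frac12v_{\max}H\varepsilon$;

*(b)* $\ J^*-\mathbb E_\nu v_{q_0}\le\mathcal E(q)+\frac12v_{\max}H\varepsilon$;

*(c)* $\ \mathbb E_\nu v_{q_0}-J(\pi_q)\le\mathcal E(q)+v_{\max}H\varepsilon$.

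*Proof.* (a) Let $(\tilde S_h,\tilde A_h)$ be one replay of $\pi$. Telescoping and the Bellman equation give
$$\mathbb E\hat J(\pi)-J(\pi)=\sum_{h=0}^{H-2}\mathbb E\big[v_{h+1}^\pi(\tilde S_{h+1})-Pv_{h+1}^\pi(\tilde S_h,\tilde A_h)\big].$$
By Lemma 1, term $h$ has absolute value at most $(H-h-1)r_{\max}\varepsilon$. These bounds sum to at most $\frac12v_{\max}H\varepsilon$.

(b) Let $\ell_h(x)=\|\mathcal Tq_{h+1}(x)-q_h(x)\|_\infty$ and $g_h=(v_h^*-v_{q_h})_+$. Then $g_h$ takes values in $[0,(H-h)r_{\max}]$. Let $\pi^*$ be a deterministic optimal policy. For $s=(x,z)$ and $a=\pi^*(s)$,
$$v_h^*(s)-v_{q_h}(s)\le q_h^*(s,a)-q_h(s,a)=P(v_{h+1}^*-v_{q_{h+1}})(s,a)+(\mathcal Tq_{h+1}-q_h)(s,a).$$
Hence
$$g_h(s)\le Pg_{h+1}(s,a)+\ell_h(x).\tag{4}$$
Take expectations along a replay of $\pi^*$, whose exogenous state at step $h$ has law $\tilde\nu_h$. Lemma 1 gives
$$\mathbb Eg_h(\tilde S_h)\le\mathbb Eg_{h+1}(\tilde S_{h+1})+(H-h-1)r_{\max}\varepsilon+\mathbb E_{\tilde\nu_h}\ell_h .$$
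Summing over $h$ proves (b).

(c) Now let $g_h=(v_{q_h}-v_h^{\pi_q})_+$, which takes values in $[0,v_{\max}]$. For $a=\pi_{q_h}(s)$,
$$v_{q_h}(s)-v_h^{\pi_q}(s)=P(v_{q_{h+1}}-v_{h+1}^{\pi_q})(s,a)+(q_h-\mathcal Tq_{h+1})(s,a),$$
so (4) holds again. Repeat the argument along a replay of $\pi_q$, where each step costs at most $v_{\max}\varepsilon$. ∎

**Lemma 3.** *Let $\bar Y$ be the average of $N$ i.i.d. variables in $[0,b]$ with mean $\mu$, and let $L>0$. Each of the inequalities $\bar Y\le2\mu+bL/N$ and $\mu\le2\bar Y+2bL/N$ holds with probability at least $1-e^{-L}$.*

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Thus $\mathbb Ee^{N\bar Y/b}\le e^{2N\mu/b}$ and $\mathbb Ee^{-N\bar Y/b}\le e^{-N\mu/(2b)}$. Apply Markov's inequality. ∎

The last lemma is the standard step in Assouad's method (Tsybakov, 2009).

**Lemma 4.** *Let $\theta$ be a uniformly random vector of signs and let $0\le\Delta\le1/2$. Suppose $\theta_j$ affects the law of $D$ only through tosses of a $\pm1$ coin with mean $\Delta\theta_j$. Suppose this coin is tossed $n_0$ times in expectation, with $n_0\Delta^2\le1/8$. Then any randomized guess of $\theta_j$, based on $D$ and the other coordinates of $\theta$, is wrong with probability at least $1/4$.*

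*Proof.* Fix the other coordinates. The KL divergence between the two coins is $\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2$. By the chain rule, the divergence between the two laws of $D$ is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every test therefore has average error at least $1/4$. ∎

### Proof of Theorem 1

Fix $q\in\mathcal F^H$ with $\mathcal E(q)=\varepsilon_{seq}$. This sequence does not depend on the data. Let $L=\ln(3|\mathcal F|/\zeta)$ and $\tau=\sqrt{HL/N}$. We may assume $\tau\le1/2$, since otherwise the bound exceeds $v_{\max}$. Define
$$W_h=\max_{\sigma\in\mathcal B_h}G_h(\sigma,q_h),\qquad h=0,\dots,H.$$
Then $W_0=\frac1N\sum_iv_{q_0}(S_0^i)$ and $W_H=\hat J(\hat\pi)$.

*One step of the beam.* Every score $G_h(\sigma,f)$ is $\mathcal G_h$-measurable. By induction, so are $\mathcal B_h$ and the survivor $\sigma=\sigma_h(q_h)$. Let $s_i=S_h^{i,\sigma}$ and $a_i=\pi_{q_h}(s_i)$, which are also $\mathcal G_h$-measurable. Let $s_i'$ be the replayed successor. The prefix $(\sigma,q_h)$ belongs to $\mathcal B_{h+1}$, so
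$$W_{h+1}\ge G_{h+1}((\sigma,q_h),q_{h+1})=W_h+\frac1N\sum_i\big[r(s_i,a_i)+v_{q_{h+1}}(s_i')-q_h(s_i,a_i)\big].$$
Define $\xi_0=W_0-\mathbb E_\nu v_{q_0}$ and
$$\xi_{h+1}=\frac1N\sum_i\Big(v_{q_{h+1}}(s_i')-\mathbb E[v_{q_{h+1}}(s_i')\mid\mathcal G_h]\Big),$$
so that $\xi_H=0$. By Lemma 1,
$$W_{h+1}\ge W_h+\xi_{h+1}-v_{\max}\varepsilon-\frac1N\sum_i\max_{u\in\mathcal U}(q_h-\mathcal Tq_{h+1})_+(X_h^i,u).$$
Let $\Lambda_i=\sum_h\max_u(q_h-\mathcal Tq_{h+1})_+(X_h^i,u)$ and let $\bar\Lambda$ be the average of the $\Lambda_i$. Summing over $h$ gives
$$\hat J(\hat\pi)\ge\mathbb E_\nu v_{q_0}+\sum_{h=0}^{H-1}\xi_h-v_{\max}H\varepsilon-\bar\Lambda.\tag{5}$$

*Concentration.* Each of the following three bounds fails with probability at most $\zeta/3$.

First, given $\mathcal G_h$, the variable $\xi_{h+1}$ is an average of $N$ independent centered variables, each with range at most $v_{\max}$. Hoeffding's lemma gives $\mathbb E[e^{t\xi_{h+1}}\mid\mathcal G_h]\le e^{t^2v_{\max}^2/(8N)}$ for all real $t$. The same bound holds unconditionally for $\xi_0$. Since $\xi_h$ is $\mathcal G_h$-measurable, iterated conditioning and a Chernoff bound yield
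$$\sum_{h=0}^{H-1}\xi_h\ge-v_{\max}\tau/\sqrt2 .$$

Second, the $\Lambda_i$ are i.i.d., lie in $[0,Hv_{\max}]$, and have mean at most $\varepsilon_{seq}$. Lemma 3 yields
$$\bar\Lambda\le2\varepsilon_{seq}+v_{\max}\tau^2 .$$

Third, for each fixed $\sigma\in\mathcal F^H$, the $N$ replayed returns are i.i.d. in $[0,v_{\max}]$. Apply Hoeffding's inequality and a union bound, noting that $|\mathcal F|^He^{-HL}\le\zeta/3$. Together with Lemma 2(a), this yields
$$\hat J(\pi_\sigma)\le J(\pi_\sigma)+\tfrac12v_{\max}H\varepsilon+v_{\max}\tau/\sqrt2\qquad\text{for all }\sigma\in\mathcal F^H .$$

*Conclusion.* Combining these three bounds with (5) and Lemma 2(b),
$$J^*-J(\hat\pi)\le2v_{\max}H\varepsilon+3\varepsilon_{seq}+v_{\max}(\sqrt2\,\tau+\tau^2).$$
Since $\tau\le1/2$, the last term is at most $2v_{\max}\tau$. The final claim of the theorem follows from (2). ∎

### Proof of Theorem 2

Let $p'=p/(p-1)$. Since $U^{1/p}\le e$, we have $\|w\|_\infty\le\|w\|_p\le e\|w\|_\infty$ and $\|w\|_1\le e\|w\|_{p'}$. Differentiation gives $\|\nabla\phi(w)\|_{p'}=\|w\|_p$ and $\langle\nabla\phi(w),w\rangle=\|w\|_p^2$. The function $\phi$ is convex and $(p-1)$-smooth with respect to $\|\cdot\|_p$, which implies
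$$\frac1{2p}\|\nabla\phi(w)-\nabla\phi(w')\|_{p'}^2\le D_\phi(w,w')\le\frac p2\|w-w'\|_p^2\tag{6}$$
(Beck, 2017, Theorem 5.8 and Example 5.11).

For arrays $\mathbf a,\boldsymbol\lambda\in(\mathbb R^{\mathcal U})^N$, define
$$\|\mathbf a\|_N^2=\frac1N\sum_i\|\mathbf a_i\|_p^2,\qquad\|\boldsymbol\lambda\|_*^2=\frac1N\sum_i\|\boldsymbol\lambda_i\|_{p'}^2,\qquad\langle\boldsymbol\lambda,\mathbf a\rangle_N=\frac1N\sum_i\langle\boldsymbol\lambda_i,\mathbf a_i\rangle .$$
Then $\langle\boldsymbol\lambda,\mathbf a\rangle_N\le\|\boldsymbol\lambda\|_*\|\mathbf a\|_N$. We apply $\nabla\phi$ to an array separately for each $i$. At step $h$, we identify $f$ with the array $(f(X_h^i))_i$ and write $\|f\|_h^2=\mathbb E_{\tilde\nu_h}\|f(x)\|_p^2$. Set
$$L=(K+1)\ln(2|\mathcal F|)+\ln(H/\zeta),\quad\beta=v_{\max}\sqrt{L/N},\quad\rho=8(v_{\max}\varepsilon+\varepsilon_\infty+\beta),\quad\kappa=2p\rho .$$

*Concentration.* Fix $h$ and a possible value $f'\in\mathcal F$ of $q_{h+1}$. At $h=H-1$ the choice of $f'$ is irrelevant and the targets are exact. Let $f^\circ\in\mathcal F$ attain the minimum in the definition of $\varepsilon_\infty$. Let $y$ be the targets built from $f'$, and let $\bar y=\mathbb E[y\mid\mathcal G_h]$.

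A fixed sequence $(f_1,\dots,f_k)$ with $k\le K$ determines the center $c$ after $k-1$ updates. It therefore determines the $\mathcal G_h$-measurable array
$$\boldsymbol\lambda=\nabla\phi(f_k-c)-\nabla\phi(f^\circ-c).$$
Given $\mathcal G_h$, the variables $\langle\boldsymbol\lambda_i,y_i\rangle$ are independent, with ranges at most $ev_{\max}\|\boldsymbol\lambda_i\|_{p'}$. By Hoeffding's inequality for the first bound below and Lemma 3 for the others, each fails with probability at most $e^{-L}$, for any fixed $f\in\mathcal F$:
$$\langle\boldsymbol\lambda,y-\bar y\rangle_N\le2\beta\|\boldsymbol\lambda\|_*,\qquad\|\mathcal Tf'-f^\circ\|_N^2\le2e^2\varepsilon_\infty^2+4e^2\beta^2,$$
$$\|f-f^\circ\|_h^2\le2\|f-f^\circ\|_N^2+2e^2\beta^2.\tag{7}$$
Over all choices of $h$, $f'$, $f$ and the sequence, there are at most $H(K+2)|\mathcal F|^{K+1}\le\zeta e^L$ inequalities. All of them hold with probability at least $1-\zeta$, and we work on this event. They then apply to the functions that the algorithm selects. Lemma 1 gives $\|\bar y-\mathcal Tf'\|_N\le ev_{\max}\varepsilon$, so in every round
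$$\langle\boldsymbol\lambda,y-f^\circ\rangle_N\le\rho\|\boldsymbol\lambda\|_*.\tag{8}$$

*One round.* Let $\mathbf a=f_k-c$ and $\mathbf b=f^\circ-c$. Expanding the definition of $D_\phi$ gives
$$D_\phi(y_i-c_i,\mathbf a_i)-D_\phi(y_i-c_i,\mathbf b_i)=D_\phi(\mathbf b_i,\mathbf a_i)-\langle\boldsymbol\lambda_i,y_i-f^\circ(X_h^i)\rangle .$$
The left side has nonpositive average because $f_k$ is a minimizer. By (6) and (8), $\|\boldsymbol\lambda\|_*^2/(2p)\le\rho\|\boldsymbol\lambda\|_*$, so $\|\boldsymbol\lambda\|_*\le\kappa$. Since $\nabla\phi(\mathbf b)=\nabla\phi(\mathbf a)-\boldsymbol\lambda$, it follows that
$$\langle\nabla\phi(\mathbf b),\mathbf a\rangle_N\ge\|\mathbf a\|_N^2-\kappa\|\mathbf a\|_N,\qquad\|\mathbf b\|_N\le\|\mathbf a\|_N+\kappa .$$
The update replaces $\mathbf b$ by $\mathbf b-\mathbf a/p$. By the upper bound in (6),
$$\begin{aligned}\|\mathbf b-\mathbf a/p\|_N^2&\le\|\mathbf b\|_N^2-\tfrac2p\langle\nabla\phi(\mathbf b),\mathbf a\rangle_N+\tfrac1p\|\mathbf a\|_N^2\\&\le\|\mathbf b\|_N^2-\tfrac1p\big(\|\mathbf a\|_N^2-2\kappa\|\mathbf a\|_N\big)\\&\le\Big(1-\frac1{4p}\Big)\|\mathbf b\|_N^2+\frac{5\kappa^2}{2p}.\end{aligned}$$
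The last line uses $2\kappa\|\mathbf a\|_N\le\frac12\|\mathbf a\|_N^2+2\kappa^2$ and $\|\mathbf a\|_N^2\ge\frac12\|\mathbf b\|_N^2-\kappa^2$.

*Conclusion.* Initially $\|\mathbf b\|_N\le ev_{\max}$. Since $\kappa\ge32\beta$ and $L\ge1$, after $K$ rounds we have
$$\|f^\circ-c\|_N^2\le\frac{e^2v_{\max}^2}{2N}+10\kappa^2\le16\kappa^2 .$$
The function $q_h$ is at least as close to $c$ as $f^\circ$ is, so $\|q_h-f^\circ\|_N\le8\kappa$. By (7), $\|q_h-f^\circ\|_h\le12\kappa$. Therefore $\mathcal E(q)\le H(12\kappa+\varepsilon_\infty)\le13H\kappa$. Adding parts (b) and (c) of Lemma 2 gives
$$J^*-J(\pi_q)\le26H\kappa+\tfrac32v_{\max}H\varepsilon\le27H\kappa,$$
which is the claimed bound. ∎

### Proof of Theorem 3

The sum in the theorem has four terms, counting $\varepsilon_{air}$ and $\varepsilon_p$ separately. The largest is at least a quarter of the sum. It therefore suffices to give one family of instances for each term, with average suboptimality at least a constant times the smaller of that term and $v_{\max}$.

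Label three actions and three endogenous states by $0,+1,-1$. Any others behave like $0$. The data collection policy always plays $0$. Let $n=\lfloor H/2\rfloor\ge H/3$ and $R=(H-n)r_{\max}\ge v_{\max}/2$. Each family is indexed by uniformly random signs $\theta$, and $r$, $\hat P^{\rm end}$ and $\mathcal F$ do not depend on $\theta$. Unless stated otherwise, the endogenous model is exact and $z$ starts at $0$.

*Sampling error.* Let $d=\lfloor\log_2m\rfloor\ge\frac12\ln m$ and $\Delta=\min\{1/2,\sqrt{nd/(8N)}\}$. The exogenous state contains a pair $(t,j)$, drawn uniformly from $\{0,\dots,n-1\}\times\{1,\dots,d\}$ at the start and then fixed. In the transition from step $t$, two things happen:

- A coin $o\in\{\pm1\}$ with mean $\Delta\theta_{t,j}$ is tossed and appended to the exogenous state.
- The endogenous state becomes $\mathrm{sg}(a)$, where $\mathrm{sg}(-1)=-1$ and $\mathrm{sg}(a)=1$ otherwise.

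Nothing else changes the state, apart from the step counter. The reward is $r_{\max}\mathbb I\{z=o\}$ at steps $h\ge n$ and zero earlier. This MDP is $0$-AIR, and
$$q_h^*=\begin{cases}R(1+\Delta)/2,&h<t,\\R(1+\Delta\,\mathrm{sg}(a)\theta_{t,j})/2,&h=t,\\(H-\max\{h,n\})\,r_{\max}\,\mathbb I\{z=o\},&h>t.\end{cases}$$
In particular, $v^*$ does not depend on $\theta$.

For $w\in\{\pm1\}^d$, let $f_w$ be the optimal action-value function when $\theta_{t,j}=w_j$ for all $t$. Let $\mathcal F$ consist of these $2^d\le m$ functions. For every $\theta$ and $w$, we have $v_{f_w}=v^*$ and so $\mathcal Tf_w=q^*$. At a step $h<n$, this agrees with $f_{w'}$ for $w'=\theta_{h,\cdot}$. At later steps it agrees with every member of $\mathcal F$. The inherent Bellman error is thus zero.

Each coin is tossed $N/(nd)$ times in expectation, and choosing the wrong sign at step $t$ costs $R\Delta$. By Lemma 4, the average suboptimality is at least
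$$\frac{R\Delta}4\ge\frac{v_{\max}}8\min\Big\{\frac12,\sqrt{\frac{H\ln m}{48N}}\Big\}.$$

*Action impact.* Let $\theta\in\{\pm1\}$ and $\alpha=\min\{\varepsilon_{air},1/(2n)\}$. The exogenous state contains a flag that starts down, and the endogenous state is constant. At each step $h<n$, action $\theta$ raises the flag with probability $\alpha$. Nothing else changes the flag. The reward is $r_{\max}$ if $h\ge n$ and the flag is up, and zero otherwise. This MDP is $\alpha$-AIR.

Let $\mathcal F$ consist of the two optimal action-value functions. By symmetry they share the same $v^*$, so the inherent Bellman error is again zero.

The data do not depend on $\theta$. Since $n\alpha\le1/2$, we have $J^*=R(1-(1-\alpha)^n)\ge\frac34Rn\alpha$. Suppose a policy plays $a$ with probability $p_h(a)$ at step $h$ while the flag is down. Its value is at most $R\alpha\sum_{h<n}p_h(\theta)$, whose average over $\theta$ is at most $\frac12Rn\alpha$. The average suboptimality is at least
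$$\frac{Rn\alpha}4\ge\frac{v_{\max}}8\min\Big\{\frac12,\frac{H\varepsilon_{air}}3\Big\}.$$

*Model error.* Use the previous family with $\varepsilon_p$ in place of $\varepsilon_{air}$, and let the flag be the endogenous indicator $\mathbb I\{z=1\}$. Let $\hat P^{\rm end}$ leave $z$ unchanged. The MDP is now $0$-AIR, the model error is at most $\alpha$, and the same calculation applies.

*Approximation error.* Let $\Delta=\min\{1/2,\sqrt{U\varepsilon_{apx}}/r_{\max}\}$. The exogenous state at step $h$ contains $(j_h,o_h)$. The indices $j_h$ are drawn independently and uniformly from $\{1,\dots,2N\}$. We set $o_0=1$, and $o_{h+1}$ is a $\pm1$ coin with mean $\Delta\theta_{h,j_h}$. The endogenous state starts at $1$. It moves to $a$ if $z,a\in\{\pm1\}$, and to $0$ otherwise. The reward is $r_{\max}\mathbb I\{z=o\}$ at every step. This MDP is $0$-AIR.

Let $\mathcal F=\{f\}$, where $f$ is the optimal action-value function for $\Delta=0$. At step $h$, we have $v_f=r_{\max}(\mathbb I\{z=o\}+(H-h-1)/2)$ for $z\in\{\pm1\}$, and $v_f=0$ otherwise. Hence $|\mathcal Tf-f|\le r_{\max}\Delta/2$ on the four pairs $(z,a)\in\{\pm1\}^2$, and $\mathcal Tf=f$ on all other pairs. Assumption 2 holds because $r_{\max}^2\Delta^2/U\le\varepsilon_{apx}$.

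Each coin is tossed $1/2$ times in expectation. Fix $h\le H-2$ and $j$. Conditional on $j_h=j$, the action of the output policy at step $h$ can be simulated from $D$ and the signs of earlier steps. By Lemma 4, it differs from $\theta_{h,j}$ with probability at least $1/4$. In that case the expected reward at step $h+1$ is at most $r_{\max}(1-\Delta)/2$. It is never more than $r_{\max}(1+\Delta)/2$, which the optimal policy attains for every such $h$. The average suboptimality is at least
$$\frac{(H-1)r_{\max}\Delta}4\ge\frac18\min\Big\{\frac{v_{\max}}2,\ H\sqrt{U\varepsilon_{apx}}\Big\}.\qquad∎$$

### Proof of Theorem 4

Number the endogenous states and the actions from $0$. Set
$$k=\lceil\log_{|\mathcal A|}|\mathcal S^{\rm end}|\rceil,\quad R=(H-k-1)r_{\max}\ge\frac{v_{\max}}2,\quad\eta=\frac1{8\sqrt N},\quad\gamma=\min\Big\{\frac14,\frac{\eta\sqrt U}3\Big\}.$$

*The MDP.* Through step $k$, the exogenous state is just the step counter and the reward is zero. The endogenous state starts at $0$ and, at steps $h<k$, moves to $(|\mathcal A|z+a)\bmod|\mathcal S^{\rm end}|$. Every pair $u\in\mathcal U$ is therefore reachable at step $k$. Fix one pair $u_0$. At step $k$, the next endogenous state is $1$ if $u=u_0$ and $0$ otherwise, and a fair coin $o\in\{\pm1\}$ is appended to the exogenous state. Both then stay fixed, and each later step pays $r_{\max}((1+o)/4+\gamma\mathbb I\{z=1\})$. Thus
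$$q_k^*(u)=R\big(\tfrac14+\gamma\mathbb I\{u=u_0\}\big).$$

*The class.* Let $\mathcal F$ contain $q^*$ and one function $f^{u'}$ for each $u'\ne u_0$. After step $k$, $f^{u'}=q^*$. At step $k$,
$$f^{u'}(u)=q_k^*(u)+R\big(\eta+2\gamma\mathbb I\{u=u'\}\big).$$
Before step $k$, define $f^{u'}=\mathcal Tf^{u'}$ by backward recursion. All these functions take values in $[0,v_{\max}]$. For each $f\in\mathcal F$, the function $\mathcal Tf$ equals $f$ before step $k$ and equals $q^*$ from step $k$ on. Hence $\varepsilon_{apx}=0$.

*The fit at step $k$.* The targets are $y_i(u)=q_k^*(u)+Ro_i/4$. Let $b=\frac1{4N}\sum_io_i$. Then $\mathbb Eb^2=4\eta^2$ and $\mathbb Eb^4\le3(\mathbb Eb^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(b^2\ge\eta^2)\ge3/16$, so $\mathbb P(b\ge\eta)\ge3/32$ by symmetry. We work on this event.

Normalize the weights $w_u$ at step $k$ to sum to one. Up to a positive factor and an additive constant, the loss of $f$ is
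$$\sum_uw_u\Big(\frac{f(u)-q_k^*(u)}R-b\Big)^2 .$$
The loss of $q^*$ is $b^2$. Some $u'\ne u_0$ has $w_{u'}\le1/(U-1)\le2/U$, and the loss of $f^{u'}$ is
$$(b-\eta)^2+w_{u'}\big(4\gamma^2-4\gamma(b-\eta)\big)\le b^2-\eta^2+\frac{8\gamma^2}U<b^2 .$$
So the algorithm selects $q_k=f^{u''}$ for some $u''\ne u_0$.

*The output policy.* At earlier steps the targets are noiseless and the weights are positive. By backward induction, $q_h$ agrees with $f^{u''}$ at each step $h<k$. The greedy policy therefore reaches the unique maximizer of $f^{u''}$ at step $k$, which is $u''$. Its suboptimality is $R\gamma\ge\frac{v_{\max}}{48}\min\{1,\sqrt{U/N}\}$. ∎
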